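\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\C{\mathbf{C}}\def\bE{\mathbf{E}}
\def\bH{\mathbf{H}}\def\I{\mathbf{I}}\def\M{\mathbf{M}}\def\Q{\mathbf{Q}}
\def\U{\mathbf{U}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}\def\D{\mathbf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\spn}{span}
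\DeclareMathOperator*{\argmin}{arg\,min}

\title{Accelerated Stochastic Algorithms for Low-rank and Nonsmooth Matrix Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a composite convex matrix problem with condition number $\kappa$ and a solution of rank at most $r$. Garber and Kaplan showed that, even with stochastic gradients, it can be solved to accuracy $\eps$ with $O(\kappa\log(1/\eps))$ SVD computations of rank $r$. Accelerated methods take only $O(\sqrt{\kappa}\log(1/\eps))$ steps, but in general each step is a full SVD.

We give an algorithm that uses $O(\kappa+\sqrt{\kappa}\log(1/\eps))$ SVD computations of rank $r$ in expectation. More generally, it uses $O(r\kappa/k+\sqrt{\kappa}\log(1/\eps))$ computations of rank $k$, for any $k\ge r$. The bound is global, needs no complementarity or eigengap condition, and does not depend on the singular values of the solution. We prove a matching lower bound for linear-span methods. At the same time the algorithm has optimal sample complexity, including the lower-order term, in the stochastic setting, and the accelerated gradient complexity in the finite-sum setting. These gradient bounds hold for every regularizer that has a weak proximal oracle, and they are unaffected by the smoothing of a nonsmooth term. The main tool is a truncated proximal step of adaptive rank, together with an amortized analysis in which each singular value of the solution causes extra work essentially only once.
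\end{abstract}

\section{Introduction}

Many estimation tasks, such as recovering a matrix that is both low-rank and sparse, lead to the model
\begin{equation}\label{eq:model}
\min_{\X\in\mathbb{V}} f(\X):=G(\X)+R(\X)+h(\X).
\end{equation}
Here $\mathbb{V}$ is a Euclidean space and $G$ is a smooth loss accessed through samples. The function $R$ is smooth and deterministic; typically it approximates a nonsmooth penalty and has a very large smoothness constant. The function $h$ promotes low rank, for example as the indicator of a nuclear-norm ball. An exact proximal step for $h$ may require a full singular value decomposition (SVD), which is what one wants to avoid in high dimension.

Let $\beta_G$ and $\beta$ be the smoothness constants of $G$ and $G+R$, let $\alpha$ be the strong convexity constant, and let the solution $\X^*$ have rank at most $r$. Conditional gradient methods use rank-one SVDs, but their number is polynomial in $1/\eps$ \cite{LanZhou}. Building on \cite{AHHL}, Garber and Kaplan \cite{GK} replaced the proximal step by a \emph{weak proximal oracle}, which costs one rank-$r$ SVD. Their main theorem gives expected error $\eps$ with
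\begin{equation}\label{eq:GK}
O\Big(\frac{\beta}{\alpha}\log\frac1\eps\Big)\text{ oracle calls}\qquad\text{and}\qquad
O\Big(\frac{\sigma^2}{\alpha\eps}+\frac{\beta_G^2\beta}{\alpha^3}\log\frac1\eps\Big)\text{ samples},
\end{equation}
where $\sigma^2$ bounds the variance of a stochastic gradient.

To our knowledge the first bound in \eqref{eq:GK} is still the best one known for rank-$r$ SVDs under these assumptions, even with exact gradients; see \cite[Table 1]{GarberWPO}. Other guarantees involve further parameters. Acceleration with low-rank SVDs is possible under complementarity conditions, after a warm start or a burn-in phase that depends on a spectral gap of the optimal gradient \cite{GarberProj,GarberAFW}. The rank-one method of \cite{GarberFW} needs no such gap, but its linear rate depends on the smallest nonzero eigenvalue of $\X^*$. The method of \cite{GarberSparse} has a non-accelerated rate in a mixed-norm condition number.

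In the negative direction, Garber \cite{GarberWPO} recently proved that deterministic methods need $\Omega(\beta/\alpha)$ calls to a weak proximal oracle, and randomized methods need as many up to a factor $\log(\beta/\alpha)$. He also proved a deterministic lower bound $\Omega(\beta/(\alpha k))$ for projections that are $k$ times less sparse than the solution. The hard instances are polytopes hidden from the algorithm. These results exclude the bound $O(\sqrt{\beta/\alpha}\log(1/\eps))$ for black-box methods. They do not say that $\beta/\alpha$ has to be paid again for every digit of accuracy, and they place no restriction on the number of gradients. This leaves the following question.

\medskip
\noindent\textit{Can low-rank SVDs deliver the accelerated linear rate after a one-time cost of order $\beta/\alpha$, with no assumption on the spectrum of the solution or of its gradient, and with optimal sample complexity?}
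\medskip

We show that they can. We work under the following assumption, where $\eps>0$ is the target accuracy.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item $G:\mathbb{V}\to\reals$ is convex and $\beta_G$-smooth. At any $\X\in\dom(h)$ we can draw independent unbiased estimates $\nabla g(\X)$ of $\nabla G(\X)$ with $\E\|\nabla g(\X)-\nabla G(\X)\|^2\le\sigma^2$.
\item $R:\mathbb{V}\to\reals$ is convex and $\beta_R$-smooth, and $h$ is proper, lower semicontinuous and convex.
\item There are $\X^*\in\dom(h)$, $\alpha>0$ and $\delta\in[0,\eps/16]$ such that
\begin{equation}\label{eq:growth}
\Delta(\X):=f(\X)-f(\X^*)+\delta\ \ge\ \frac{\alpha}{2}\|\X-\X^*\|^2\qquad\text{for all }\X.
\end{equation}
\end{itemize}
\end{assumption}

If $G+R$ is $\alpha$-strongly convex, as in \cite{GK}, then \eqref{eq:growth} holds at the minimizer with $\delta=0$.\footnote{Convexity of $G$ is part of the model in \cite{GK}, but their main theorem does not use it. If only $G+R$ is convex, apply our results to the pair $(G+R,0)$. This replaces $\kappa_G$ by $\kappa$ in Theorem~\ref{thm:main}.} We use $\delta>0$ only for smoothing. In all cases $f(\X)-\min f\le\Delta(\X)$. Given a starting point $\X^{(0)}\in\dom(h)$ and a bound $C_0\ge\max\{\eps,f(\X^{(0)})-f(\X^*)\}$, we write
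\[
\beta=\beta_G+\beta_R,\qquad \kappa=\max\{1,\beta/\alpha\},\qquad \kappa_G=\max\{1,\beta_G/\alpha\},\qquad L=\log_2(2C_0/\eps).
\]
Table~\ref{tab} compares our bounds with earlier ones. We count exact partial SVDs, and we assume that the parameters above and the rank bound $r$ are known. Numerical constants have not been optimized.

\begin{table}[ht]\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}\hline
Algorithm & \#Gradients of $g$ & SVD rank & \#SVD computations\\\hline
\multicolumn{4}{|c|}{Stochastic setting}\\\hline
Exact proximal steps \cite{GL} & $\frac{\sigma^2}{\alpha\eps}+\sqrt{\kappa}L$ & full & $\sqrt{\kappa}L$\\\hline
Garber and Kaplan \cite{GK} & $\frac{\sigma^2}{\alpha\eps}+\kappa_G^2\kappa L$ & $r$ & $\kappa L$\\\hline
Theorem~\ref{thm:main} & $\frac{\sigma^2}{\alpha\eps}+\sqrt{\kappa_G}L$ & $r$ & $\kappa+\sqrt{\kappa}L$\\\hline
Theorem~\ref{thm:main} & $\frac{\sigma^2}{\alpha\eps}+\sqrt{\kappa_G}L$ & $k\ge r$ & $r\kappa/k+\sqrt{\kappa}L$\\\hline
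\multicolumn{4}{|c|}{Finite sum of $n$ convex functions}\\\hline
Garber and Kaplan \cite{GK} & $(n+\kappa_G^2\kappa)L$ & $r$ & $\kappa L$\\\hline
Theorem~\ref{thm:fs} & $(n+\sqrt{n\kappa_G})L$ & $k\ge r$ & $r\kappa/k+\sqrt{\kappa}L$\\\hline
\multicolumn{4}{|c|}{Lower bound for linear-span methods}\\\hline
Theorem~\ref{thm:lower} & unlimited & $k\ge r$ & $r\kappa/k+\sqrt{\kappa}L$\\\hline
\end{tabular}
\caption{Complexity bounds for Model~\eqref{eq:model}, up to universal constants. Random counts are given in expectation.}\label{tab}
\end{table}

\subsection{Organization of this paper}
Section~\ref{sec:alg} describes the algorithm, credits the ideas it builds on, and states the results. Section~\ref{sec:analysis} proves the upper bounds. Section~\ref{sec:nonsmooth} treats nonsmooth problems, and Section~\ref{sec:lower} proves the lower bound.

\section{Algorithm and Results}\label{sec:alg}

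The algorithm accesses $h$ only through subproblems of the form
\begin{equation}\label{eq:psi}
\psi(\V)=h(\V)+\frac{\Lambda}{2}\|\V-\A\|^2+\text{const}.
\end{equation}
A \emph{weak proximal oracle} \cite{GK,GarberWPO} receives $\A\in\mathbb{V}$ and $\Lambda>0$ and returns a point $\V$ with $\psi(\V)\le\psi(\X^*)$. Our SVD bounds concern the following class of functions. It contains the nuclear norm and the indicators of the nuclear-norm ball, the spectrahedron, and the positive semidefinite cone with or without a trace bound.

\begin{definition}\label{def:spectral}
The function $h$ is \emph{spectral} if one of the following holds, with $\|\cdot\|$ the Frobenius norm.
\begin{enumerate}
\item[(a)] $\mathbb{V}=\reals^{d_1\times d_2}$, and $h$ is invariant under left and right multiplication by orthogonal matrices. We put $d=\min\{d_1,d_2\}$.
\item[(b)] $\mathbb{V}$ is the space of symmetric $d\times d$ matrices, $h$ is invariant under orthogonal conjugation, and every matrix in $\dom(h)$ is positive semidefinite.
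\end{enumerate}
\end{definition}

In both cases we write $\A=\sum_{i=1}^d a_i\bE_i$, with $a_1\ge\dots\ge a_d$ and orthonormal rank-one matrices $\bE_i$. This is the SVD in case (a) and the eigendecomposition in case (b). A \emph{rank-$k$ SVD} returns the first $k$ components $(a_i,\bE_i)$. The first $q$ components can be obtained progressively with $\lceil q/k\rceil$ such computations, by deflation: subtract the components already found, or in case (b) shift them to the bottom of the spectrum.

\subsection{Combining acceleration with truncated proximal steps}

The exact minimizer $\V$ of \eqref{eq:psi} satisfies $\psi(\V)+\frac\Lambda2\|\X^*-\V\|^2\le\psi(\X^*)$. As explained in \cite{GK}, the loss of this quadratic term is what obstructs acceleration with a weak proximal oracle. We will recover all but a small fraction of it.

\begin{definition}\label{def:pair}
Let $\theta\in(0,1)$ and $\zeta\in\reals$. Two points $\V,\Z\in\dom(h)$ form a \emph{$(\theta,\zeta)$-proximal pair} for $\psi$ if
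\begin{equation}\label{eq:pair}
\psi(\V)+\frac{\Lambda(1-\theta)}{2}\|\X^*-\Z\|^2\le\psi(\X^*)+\zeta .
\end{equation}
\end{definition}

Algorithm~\ref{alg:main} is a restarted accelerated method that needs only such pairs, with $\theta$ of order $\kappa^{-1/2}$. It reuses one estimate of $\nabla G$ for a block of $m$ steps. This device, and the second quadratic term in $\psi_t$, come from the accelerated gradient sliding method of Lan and Ouyang \cite{LanOuyang}. The parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
N=\lceil\sqrt{\kappa_G}\rceil,\qquad m=\lceil\sqrt{\kappa}/N\rceil,\qquad P=mN,\qquad J=24N,\qquad T=mJ=24P,\\
\lambda=2\alpha P,\qquad \Lambda=\lambda\,\frac{m+1}{m},\qquad \theta=\frac{1}{2J(m+1)} .
\end{gathered}
\end{equation}
Each $\psi_t$ has the form \eqref{eq:psi} with this $\Lambda$, and each epoch consists of $T$ steps.

\begin{algorithm}[ht]
\caption{Accelerated sliding with proximal pairs}\label{alg:main}
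\begin{algorithmic}
\STATE \textbf{Input:} $\X^{(0)}\in\dom(h)$, number of epochs $S$, batch sizes $b_s$, thresholds $\tau_s$.
\FOR{$s=1,\dots,S$}
\STATE $\X=\Z=\C=\X^{(s-1)}$, \quad $w=P$
\FOR{$j=1,\dots,J$}
\STATE $\X_0=\X$, \quad $\Z_0=\Z$, \quad $\W=(w\X_0+m\C)/(w+m)$
\STATE Let $\hat\nabla$ be the average of $b_s$ fresh stochastic gradients of $G$ at $\W$.
\FOR{$t=1,\dots,m$}
\STATE $\Y_t=\big((w+t-1)\X_{t-1}+\Z_{t-1}\big)/(w+t)$
\STATE $\psi_t(\V):=h(\V)+\ip{\hat\nabla+\nabla R(\Y_t)}{\V}+\frac{\lambda}{2}\|\V-\Z_{t-1}\|^2+\frac{\lambda}{2m}\|\V-\C\|^2$
\STATE Compute a proximal pair $(\V_t,\Z_t)$ for $\psi_t$, either by Lemma~\ref{lem:wpo} or by Algorithm~\ref{alg:trunc} with threshold $\tau_s$.
\STATE $\X_t=\big((w+t-1)\X_{t-1}+\V_t\big)/(w+t)$
\ENDFOR
\STATE $\X\gets\X_m$, \quad $\Z\gets\Z_m$, \quad $\C\gets\frac1m\sum_{t=1}^m\Z_t$, \quad $w\gets w+m$
\ENDFOR
\STATE $\X^{(s)}=\X$
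\ENDFOR
\end{algorithmic}
\end{algorithm}

For general $h$, we obtain a $(\theta,0)$-pair from $O(1/\theta)$ weak proximal calls, in the spirit of conditional gradient sliding \cite{LanZhou}. This gives our gradient bounds, but it still takes $O(\kappa L)$ calls.

For spectral $h$ we use Algorithm~\ref{alg:trunc}. For $y\in\reals^d_+$ let
\[
\D(y)=\sum_{i=1}^d y_i\bE_i,\qquad p(y)=\frac{1}{\Lambda}h(\D(y))+\frac12\|y-a\|^2,\qquad \tail(y)=\sum_{i>r}y_i .
\]
For $q\ge 2r$ put $\ell_q=q-2r+1$. If $q<d$, define
\begin{equation}\label{eq:vq}
v^q=\argmin\Big\{p(y)+\frac{\tail(y)^2}{2\ell_q}\ :\ y\in\reals^d_+,\ y_i=0\text{ for }i>q\Big\},\qquad
\rho_q=\frac{\tail(v^q)}{\ell_q}.
\end{equation}
If $q\ge d$, let $v^q$ minimize $p$ over $\reals_+^d$ and put $\rho_q=0$. The value $h(\D(y))$ does not depend on the $\bE_i$, so \eqref{eq:vq} is a convex problem in $q$ scalars whose data are $a_1,\dots,a_q$. For example, when $h=\nu\|\cdot\|_*$ it soft-thresholds $a_1,\dots,a_r$ at level $\nu/\Lambda$ and $a_{r+1},\dots,a_q$ at level $\nu/\Lambda+\rho_q$.

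\begin{algorithm}[ht]
\caption{Truncated proximal step of adaptive rank}\label{alg:trunc}
\begin{algorithmic}
\STATE \textbf{Input:} $\A$, $\Lambda$, $\theta$, rank bound $r$, threshold $\tau>0$.
\FOR{$q=2r,3r,4r,\dots$}
\STATE Extend the decomposition of $\A$ to $\min\{q,d\}$ components, and compute $v^q$ and $\rho_q$.
\STATE Leave the loop if $\rho_q\le\tau$ or $q\ge 2r+8r/\theta$.
\ENDFOR
\IF{$q>2r$ and $\rho_q\le\tau$}
\STATE $v=\eta v^{q-r}+(1-\eta)v^q$, where $\eta\in[0,1]$ solves $\eta\rho_{q-r}+(1-\eta)\rho_q=\tau$
\ELSE
\STATE $v=v^q$
\ENDIF
\STATE \textbf{Return} $\V=\Z=\D(v)$.
\end{algorithmic}
\end{algorithm}

The error $\zeta$ of this step has two parts. The first is negative and proportional to $\tau^2(q-3r)_+$, so a step that computes many components also makes extra progress. The second is positive and is a sum over the singular values of $\X^*$. A singular value contributes nothing if it exceeds $8\tau/\theta$, and little if it is much smaller than that. We decrease $\tau$ geometrically, so each singular value crosses the critical scale only once. This is why the term $\kappa$ in our bound is not multiplied by $L$.

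Several ingredients have precedents. For $h=0$, $\V=\Z$ and $\zeta=0$, inequality \eqref{eq:pair} is the relative concavity condition of Liu and Barber \cite{LiuBarber}. They showed that shrinking the retained components achieves $\theta=O(r/q)$, and used this in non-accelerated rank-constrained minimization. The penalty $\tail(\cdot)$ is the truncated nuclear norm of \cite{Hu}. Geometrically decreasing thresholds keep the iterates sparse in homotopy methods \cite{XiaoZhang}, and charging work to the coefficients of the solution scale by scale appears in Zhang's analysis of orthogonal matching pursuit \cite{ZhangOMP}. What we add is the two-part error bound for an arbitrary spectral $h$ (Lemma~\ref{lem:trunc}) and its amortization inside an accelerated method (Theorem~\ref{thm:detail}).

\subsection{Outline of main results}

\begin{theorem}[stochastic setting]\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} with the parameters \eqref{eq:params} and \eqref{eq:schedule} returns a point with $\E[\Delta(\X^{(S)})]\le\eps$. It uses
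\[
O\Big(\frac{\sigma^2}{\alpha\eps}+\sqrt{\kappa_G}\,L\Big)
\]
stochastic gradients of $G$ and $O(\sqrt{\kappa}L)$ gradients of $R$. Its access to $h$ is bounded as follows.
\begin{enumerate}
\item[(i)] For general $h$, it makes $O(\kappa L)$ calls to a weak proximal oracle.
\item[(ii)] If $h$ is spectral and $\rank(\X^*)\le r$, where $1\le r\le d$, then for every $k\ge r$ it can instead be run with an expected number of
\[
O\Big(\frac{r\kappa}{k}+\sqrt{\kappa}\,L\Big)
\]
rank-$k$ SVD computations.
\end{enumerate}
\end{theorem}

The sample bound is the optimal one for minimizing a strongly convex $G$ alone (see \cite{GL}); in particular it does not involve $\beta_R$. When $\sigma=0$ the algorithm is deterministic, and so is the bound in (ii). When $\sigma>0$, no step ever uses more than $O(r\sqrt\kappa)$ components, so on every run the number of rank-$r$ SVDs is also $O(\kappa L)$. Part (i) keeps the oracle count of \cite{GK}, and we do not know whether its factor $L$ can be removed for a black-box oracle.

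\begin{theorem}[finite-sum setting]\label{thm:fs}
Suppose that Assumption~\ref{ass} holds, except possibly for the variance bound, and that $G=\frac1n\sum_{i=1}^n g_i$ with each $g_i$ convex and $\beta_G$-smooth. A variant of Algorithm~\ref{alg:main} attains $\E[\Delta(\X^{(S)})]\le\eps$ with an expected number of
\[
O\big((n+\sqrt{n\kappa_G})\,L\big)
\]
gradients of the functions $g_i$. The bounds of Theorem~\ref{thm:main} on gradients of $R$, weak proximal calls and SVD computations are unchanged.
\end{theorem}

The last result concerns linear-span methods, which are defined in Section~\ref{sec:lower}. They include the algorithm of \cite{GK} and ours, when run from $\mathbf 0$ with exact gradients.

\begin{theorem}[lower bound]\label{thm:lower}
Let $\kappa\ge600$, $k\ge r\ge1$ and $\eps\le C_0/36$. Consider instances in which $\sigma=0$, $G+R$ is a strongly convex quadratic of condition number $\kappa$, $h$ is a multiple of the nuclear norm, and $\rank(\X^*)\le r$. In the worst case over such instances, in all dimensions, a linear-span method needs $\Omega(r\kappa/k+\sqrt{\kappa}L)$ rank-$k$ SVD computations to reach error $\eps$, however many gradients it evaluates.
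\end{theorem}

\section{Analysis}\label{sec:analysis}

We first give the two constructions of proximal pairs, and then analyze Algorithm~\ref{alg:main}.

\begin{lemma}[pairs from a weak proximal oracle]\label{lem:wpo}
A $(\theta,0)$-proximal pair can be computed with $M=\lceil4/\theta\rceil$ calls to a weak proximal oracle.
\end{lemma}

\begin{proof}
Take any $\U_0\in\dom(h)$. For $i=1,\dots,M$ let $\eta_i=2/(i+1)$ and
\[
\psi^{(i)}(\V)=\psi(\V)-\frac{\Lambda(1-\eta_i)}{2}\|\V-\U_{i-1}\|^2 .
\]
This function has the form \eqref{eq:psi} with coefficient $\Lambda\eta_i>0$. Let $\bH_i$ be the oracle's answer for it, and put $\U_i=(1-\eta_i)\U_{i-1}+\eta_i\bH_i$. Since $\psi$ is $\Lambda$-strongly convex,
\[
\psi(\U_i)\le(1-\eta_i)\psi(\U_{i-1})+\eta_i\psi^{(i)}(\bH_i)\le(1-\eta_i)\psi(\U_{i-1})+\eta_i\psi^{(i)}(\X^*).
\]
Multiply by $i(i+1)/2$ and sum over $i$ to get
\[
\psi(\U_M)\le\psi(\X^*)-\frac\Lambda2\sum_{i=1}^M c_i\|\X^*-\U_{i-1}\|^2,\qquad c_i=\frac{2i(1-\eta_i)}{M(M+1)} .
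\]
As $i\eta_i\le2$, we have $\sum_i c_i\ge1-4/(M+1)\ge1-\theta$. By Jensen's inequality, $\V=\U_M$ and $\Z=\sum_ic_i\U_{i-1}/\sum_ic_i$ satisfy \eqref{eq:pair} with $\zeta=0$.
\end{proof}

When $\rank(\X^*)\le r$, let $x_1^*,\dots,x_r^*$ be the $r$ largest singular values of $\X^*$, and define
\[
e(\tau)=\sum_{i=1}^r\Big(2\tau x_i^*-\frac\theta4(x_i^*)^2\Big)_+ .
\]
This function is nondecreasing. Maximizing each term over $x_i^*$ shows that $e(\tau)\le4r\tau^2/\theta$.

\begin{lemma}[pairs from a partial SVD]\label{lem:trunc}
Let $h$ be spectral and $\rank(\X^*)\le r$. Algorithm~\ref{alg:trunc} stops with $q\le3r+8r/\theta$ and returns a $(\theta,\zeta)$-proximal pair, where
\[
\zeta=\Lambda\,e(\tau)-\frac{\Lambda\tau^2}{2}(q-3r)_+ .
\]
\end{lemma}

\begin{proof}
Let $x\in\reals_+^d$ be any rearrangement of $(x_1^*,\dots,x_r^*,0,\dots,0)$. Then $h(\D(x))=h(\X^*)<\infty$. In particular each problem defining a vector $v^q$ is feasible, and by strong convexity it has a unique solution.

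\emph{Step 1: each $v^q$ is nonincreasing, and in case (a) also $v^q\le a$.}
Suppose $i<j$ and $v_i^q<v_j^q$. Exchanging these entries preserves feasibility and the value of $h$, and it increases neither $\|y-a\|$ nor $\tail(y)$. This contradicts uniqueness. In case (a), the function $y\mapsto h(\D(y))$ is convex and even in each coordinate, hence nondecreasing in each coordinate on $\reals_+^d$. If $v_i^q>a_i$, lowering this entry to $a_i\ge0$ would strictly decrease the objective. Both properties pass to the output $v$, which is a convex combination of such vectors.

\emph{Step 2: for every $q\ge2r$,}
\begin{equation}\label{eq:star}
p(v^q)+\ell_q\rho_q^2+\frac12\|x-v^q\|^2\le p(x)+2\rho_q\tail(x).
\end{equation}
For $q\ge d$ this is the $1$-strong convexity of $p$, so let $q<d$. The gradient of the penalty in \eqref{eq:vq} at $v^q$ equals that of the linear function $\rho_q\tail(\cdot)$. Hence $v^q$ also minimizes $p+\rho_q\tail$ over the same set. Since $\rho_q\tail(v^q)=\ell_q\rho_q^2$, every $x'$ in that set satisfies
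\begin{equation}\label{eq:restricted}
p(v^q)+\ell_q\rho_q^2+\frac12\|x'-v^q\|^2\le p(x')+\rho_q\tail(x').
\end{equation}
Obtain $x'$ from $x$ by moving the nonzero entries with index above $q$ to vacant positions in $\{q-r+1,\dots,q\}$. There is room because $x$ has at most $r$ nonzero entries. These positions exceed $r$, so $\tail(x')=\tail(x)$. Since $a$ is nonincreasing, $p(x')\le p(x)$. By Step 1, $v^q_{q-r+1}$ is at most the average of the $\ell_q$ entries $v^q_{r+1},\dots,v^q_{q-r+1}$, and so it is at most $\rho_q$. Therefore
\[
\frac12\|x-v^q\|^2-\frac12\|x'-v^q\|^2=\ip{x'-x}{v^q}\le\rho_q\tail(x).
\]
Adding this to \eqref{eq:restricted} proves \eqref{eq:star}.

\emph{Step 3: the output satisfies $\|x-v\|^2\ge\frac12\sum_{i>r}x_i^2$.}
Since $x$ has at most $r$ nonzero entries, we can match each $i>r$ with $x_i>0$ to a different index $j\le r$ with $x_j=0$. For such a pair $v_j\ge v_i\ge0$, so
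\[
(x_i-v_i)^2+(x_j-v_j)^2\ge(x_i-v_i)^2+v_i^2\ge x_i^2/2 .
\]
Summing over the pairs proves the claim. It follows that for all $\rho\ge0$,
\begin{equation}\label{eq:absorb}
2\rho\tail(x)-\frac\theta2\|x-v\|^2\le e(\rho).
\end{equation}

\emph{Step 4: the quantity $\Gamma:=p(v)+\frac{1-\theta}{2}\|x-v\|^2-p(x)$ is at most $\zeta/\Lambda$.}
Let $q$ now be the index at which the loop stops. The bound on $q$ is immediate from the stopping rule. There are three cases.
\begin{itemize}
\item If $q=2r$, then $\rho_q\le\tau$, and \eqref{eq:star} and \eqref{eq:absorb} give $\Gamma\le e(\rho_q)\le e(\tau)$.
\item If $q>2r$ and $\rho_q\le\tau$, then $\rho_{q-r}>\tau$, so $\eta$ exists. Average \eqref{eq:star} for $q-r$ and $q$ with weights $\eta$ and $1-\eta$. By convexity and $\ell_q\ge\ell_{q-r}$,
\[
p(v)+\ell_{q-r}\tau^2+\frac12\|x-v\|^2\le p(x)+2\tau\tail(x).
\]
With \eqref{eq:absorb} this gives $\Gamma\le e(\tau)-(q-3r+1)\tau^2$.
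\item If $\rho_q>\tau$, then $\ell_q\ge8r/\theta$. By \eqref{eq:star} and \eqref{eq:absorb},
$\Gamma\le(4r/\theta-\ell_q)\rho_q^2\le-\ell_q\tau^2/2$.
\end{itemize}

\emph{Step 5: from vectors to matrices.}
Let $\V=\D(v)$ and $c=a-(1-\theta)v$. Up to an additive constant,
\[
F(\X):=\frac{\psi(\X)}{\Lambda}-\frac{1-\theta}{2}\|\X-\V\|^2\qquad\text{equals}\qquad
\frac{h(\X)}{\Lambda}+\frac\theta2\|\X\|^2-\ip{\X}{\D(c)} .
\]
Choose the rearrangement $x$ that is ordered in the same way as $c$. Then $\ip{\X^*}{\D(c)}\le\ip{x}{c}$. In case (a) this is von Neumann's trace inequality, since $c\ge0$ by Step 1. In case (b) it is the analogous inequality for eigenvalues of symmetric matrices. The other two terms agree at $\X^*$ and $\D(x)$. Hence
\[
F(\X^*)\ge F(\D(x))=\frac{\psi(\V)}{\Lambda}-\Gamma\ge\frac{\psi(\V)-\zeta}{\Lambda},
\]
which is \eqref{eq:pair}.
\end{proof}

We turn to Algorithm~\ref{alg:main}. Its iterates and query points are convex combinations of points of $\dom(h)$. From \eqref{eq:params},
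\begin{equation}\label{eq:facts}
\sqrt\kappa\le P\le3\sqrt\kappa,\qquad 1/\theta\le4T,\qquad \beta_R\le\lambda P,\qquad 2\beta_Gm^2\le\lambda P .
\end{equation}
Let $G_\W(\X)=G(\W)+\ip{\nabla G(\W)}{\X-\W}$, and let $\Delta_\W=\Delta-G+G_\W$. The function $\Delta_\W$ is convex, and $\Delta_\W\le\Delta$. Between blocks we track the nonnegative potential
\[
\Phi=w\,\Delta(\X)+\frac\lambda2\|\X^*-\Z\|^2+\frac\lambda2\|\X^*-\C\|^2 .
\]

\begin{lemma}[progress in a block]\label{lem:block}
Run one block from any $\X_0,\Z_0,\C\in\dom(h)$ and $w\ge P$, with any estimate $\hat\nabla=\nabla G(\W)+\xi$. Suppose that $(\V_t,\Z_t)$ is a $(\theta,\zeta_t)$-proximal pair for each $t$. Then the potential $\Phi^+$ after the block satisfies
\[
\Big(1-\frac1{2J}\Big)\Phi^+\le w\,\Delta_\W(\X_0)+\frac\lambda2\|\X^*-\Z_0\|^2+\frac\lambda2\|\X^*-\C\|^2+m\delta+\sum_{t=1}^m\zeta_t+\chi,
\]
where $\chi=\frac{m^2}{\lambda}\|\xi\|^2-m\ip{\xi}{\C-\X^*}$.
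\end{lemma}

\begin{proof}
We have $\X_t-\Y_t=(\V_t-\Z_{t-1})/(w+t)$ and $\beta_R/(w+t)\le\lambda$. By smoothness,
\[
(w+t)R(\X_t)\le(w+t)\big(R(\Y_t)+\ip{\nabla R(\Y_t)}{\X_t-\Y_t}\big)+\frac\lambda2\|\V_t-\Z_{t-1}\|^2 .
\]
Substitute the definition of $\X_t$. The linearization of $R$ at $\Y_t$ is at most $R$ at both $\X_{t-1}$ and $\X^*$, so
\[
(w+t)R(\X_t)\le(w+t-1)R(\X_{t-1})+R(\X^*)+\ip{\nabla R(\Y_t)}{\V_t-\X^*}+\frac\lambda2\|\V_t-\Z_{t-1}\|^2 .
\]
Also $(w+t)h(\X_t)\le(w+t-1)h(\X_{t-1})+h(\V_t)$. Summing over $t$ gives
\begin{multline}\label{eq:Rh}
(w+m)(R+h)(\X_m)\le w(R+h)(\X_0)+mR(\X^*)\\
+\sum_{t=1}^m\Big(h(\V_t)+\ip{\nabla R(\Y_t)}{\V_t-\X^*}+\frac\lambda2\|\V_t-\Z_{t-1}\|^2\Big).
\end{multline}

Let $\bar\V=\frac1m\sum_t\V_t$. Then $(w+m)\X_m=w\X_0+m\bar\V$, so $\X_m-\W=m(\bar\V-\C)/(w+m)$. Smoothness of $G$ and \eqref{eq:facts} give
\[
(w+m)G(\X_m)\le wG_\W(\X_0)+mG_\W(\bar\V)+\frac\lambda4\|\bar\V-\C\|^2 .
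\]
By convexity, $G_\W(\bar\V)\le G(\X^*)+\ip{\hat\nabla-\xi}{\bar\V-\X^*}$. By Young's inequality, $-m\ip{\xi}{\bar\V-\X^*}\le\chi+\frac\lambda4\|\bar\V-\C\|^2$. Applying Jensen's inequality to $\|\bar\V-\C\|^2$, we obtain
\begin{equation}\label{eq:G}
(w+m)G(\X_m)\le wG_\W(\X_0)+mG(\X^*)+\sum_{t=1}^m\Big(\ip{\hat\nabla}{\V_t-\X^*}+\frac{\lambda}{2m}\|\V_t-\C\|^2\Big)+\chi .
\end{equation}
Adding \eqref{eq:Rh} and \eqref{eq:G} and using the definition of $\psi_t$ yields
\begin{multline*}
(w+m)\Delta(\X_m)\le w\Delta_\W(\X_0)+m\delta+\chi+\frac\lambda2\|\X^*-\C\|^2\\
+\sum_{t=1}^m\Big(\psi_t(\V_t)-\psi_t(\X^*)+\frac\lambda2\|\X^*-\Z_{t-1}\|^2\Big).
\end{multline*}
Since $\Lambda(1-\theta)=\lambda+\frac\lambda m(1-\frac1{2J})$, inequality \eqref{eq:pair} bounds the last sum by
\[
\sum_{t=1}^m\zeta_t+\frac\lambda2\|\X^*-\Z_0\|^2-\frac\lambda2\|\X^*-\Z_m\|^2-\Big(1-\frac1{2J}\Big)\frac{\lambda}{2m}\sum_{t=1}^m\|\X^*-\Z_t\|^2 .
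\]
The new value of $\C$ is the average of $\Z_1,\dots,\Z_m$. The lemma now follows from Jensen's inequality and the nonnegativity of the three terms of $\Phi^+$.
\end{proof}

Write $\Delta_s=\E[\Delta(\X^{(s)})]$.

\begin{corollary}[progress in an epoch]\label{cor:epoch}
Number the steps of epoch $s$ by $t=1,\dots,T$. Suppose that step $t$ has error $\zeta=e_s-\pi_{s,t}$, where $e_s\ge0$ is deterministic and $\pi_{s,t}\ge0$ may be random. Then
\begin{equation}\label{eq:epoch}
\Delta_s+\frac1T\,\E\sum_{t=1}^T\pi_{s,t}\le\frac12\Delta_{s-1}+2\delta+2e_s+\frac{\sigma^2}{\alpha Nb_s}.
\end{equation}
\end{corollary}

\begin{proof}
Let $\Phi_j$ be the potential after block $j$. The points $\W$ and $\C$ are determined before the samples of the block are drawn, so $\E\chi\le m^2\sigma^2/(\lambda b_s)$. Lemma~\ref{lem:block} and $\Delta_\W\le\Delta$ give
\begin{equation}\label{eq:blockrec}
\Big(1-\frac1{2J}\Big)\E\Phi_j+\E\sum_{t\text{ in block }j}\pi_{s,t}\le\E\Phi_{j-1}+m(\delta+e_s)+\frac{m^2\sigma^2}{\lambda b_s}.
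\end{equation}
Multiply by $(1-\frac1{2J})^{j-1}$ and sum over $j$. Since $(1-\frac1{2J})^J\ge\frac12$,
\[
\frac12\,\E\Big[\Phi_J+\sum_{t=1}^T\pi_{s,t}\Big]\le\E\Phi_0+T\Big(\delta+e_s+\frac{m\sigma^2}{\lambda b_s}\Big).
\]
We have $\Phi_J\ge T\Delta(\X^{(s)})$. By \eqref{eq:growth}, $\Phi_0\le(P+2\lambda/\alpha)\Delta(\X^{(s-1)})=5P\Delta(\X^{(s-1)})$, which is at most $\frac T4\Delta(\X^{(s-1)})$. Multiplying by $2/T$ and using $\lambda=2\alpha mN$ proves \eqref{eq:epoch}.
\end{proof}

The next theorem derives both the accuracy and the total number of components from one telescoping sum.

\begin{theorem}\label{thm:detail}
Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg:main} with
\begin{equation}\label{eq:schedule}
S=\Big\lceil\log_2\frac{6C_0}{\eps}\Big\rceil,\qquad
b_s=\max\Big\{1,\Big\lceil\frac{4\sigma^2\,2^{(S+s)/2}}{\alpha NC_0}\Big\rceil\Big\},\qquad
\tau_s^2=\frac{\theta C_0}{110\,\Lambda r}\,2^{-s}.
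\end{equation}
Compute the pairs by Lemma~\ref{lem:wpo}, or by Algorithm~\ref{alg:trunc} if $h$ is spectral and $\rank(\X^*)\le r$. Then $\Delta_S\le\eps$. In the second case, the indices $q_{s,t}$ at which the calls to Algorithm~\ref{alg:trunc} stop satisfy
\begin{equation}\label{eq:totalrank}
\E\sum_{s=1}^S\sum_{t=1}^Tq_{s,t}\le3rST+\frac{1320\,rT}{\theta}.
\end{equation}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:epoch} applies in both cases. In the first, $e_s=\pi_{s,t}=0$. In the second, Lemma~\ref{lem:trunc} gives $e_s=\Lambda e(\tau_s)$ and $\pi_{s,t}=\frac12\Lambda\tau_s^2(q_{s,t}-3r)_+$. Multiply \eqref{eq:epoch} by $2^s$ and sum over $s$. Using $\Delta_0\le C_0+\delta$, we get
\begin{equation}\label{eq:telescope}
2^S\Delta_S+\frac1T\,\E\sum_{s,t}2^s\pi_{s,t}\le C_0+2^{S+2}\delta+\sum_{s=1}^S\frac{2^s\sigma^2}{\alpha Nb_s}+\sum_{s=1}^S2^{s+1}e_s .
\end{equation}
Since $2^S\le12C_0/\eps$ and $\delta\le\eps/16$, the second term on the right is at most $3C_0$. The third is at most $\frac{C_0}{4}\sum_{s\le S}2^{(s-S)/2}\le C_0$.

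The fourth term is zero in the first case. In the second case put $u_{i,s}=x_i^*/\tau_s$, so that
\[
\sum_{s=1}^S2^{s+1}e_s=\frac{\theta C_0}{55\,r}\sum_{i=1}^r\sum_{s=1}^S\Big(2u_{i,s}-\frac\theta4u_{i,s}^2\Big)_+ .
\]
Fix $i$. Each summand is at most $2u_{i,s}$, and it vanishes unless $u_{i,s}<8/\theta$. Moreover $u_{i,s+1}=\sqrt2\,u_{i,s}$. Whatever the value of $x_i^*$, the inner sum is therefore at most
\[
\frac{16}{\theta}\cdot\frac{1}{1-2^{-1/2}}\le\frac{55}{\theta}.
\]
So the fourth term is at most $C_0$, and the right side of \eqref{eq:telescope} is at most $6C_0$.

Both terms on the left of \eqref{eq:telescope} are nonnegative. Hence $\Delta_S\le6C_02^{-S}\le\eps$. In the second case we also get
\[
\frac{\theta C_0}{220\,rT}\ \E\sum_{s,t}(q_{s,t}-3r)_+\le6C_0,
\]
which implies \eqref{eq:totalrank}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The accuracy is given by Theorem~\ref{thm:detail}. We have $S=O(L)$ and $J=24N=O(\sqrt{\kappa_G})$, and by \eqref{eq:facts} both $T$ and $1/\theta$ are $O(\sqrt\kappa)$. The number of samples is
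\[
J\sum_{s=1}^Sb_s\le JS+\frac{96\sigma^2}{\alpha C_0}\cdot\frac{2^S}{1-2^{-1/2}}=O\Big(\sqrt{\kappa_G}L+\frac{\sigma^2}{\alpha\eps}\Big).
\]
There are $ST=O(\sqrt\kappa L)$ steps, each with one gradient of $R$. In case (i) each step makes $\lceil4/\theta\rceil=O(\sqrt\kappa)$ oracle calls. In case (ii) a step makes at most $1+q_{s,t}/k$ rank-$k$ SVD computations. By \eqref{eq:totalrank} and $k\ge r$, their expected total is at most $4ST+1320\,rT/(\theta k)=O(\sqrt\kappa L+r\kappa/k)$.
\end{proof}

\subsection{Finite-sum setting}

We use the gradient estimator of \cite{SVRG}, the pull towards the snapshot from Katyusha \cite{Katyusha}, and the random snapshot updates of \cite{Loopless}. Let $b=\lceil\sqrt n\rceil$. Each epoch starts with the snapshot $\tilde\X=\X^{(s-1)}$, and $\nabla G(\tilde\X)$ is computed whenever the snapshot is set. A block that starts in the state $(\X,\Z,\C,w)$ is changed in three places.
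\begin{enumerate}
\item It uses $\X_0=\X+\frac{P}{wb}(\tilde\X-\X)$, also in the definition of $\W$.
\item It draws $i_1,\dots,i_b$ independently and uniformly from $\{1,\dots,n\}$ and sets
\[
\hat\nabla=\nabla G(\tilde\X)+\frac1b\sum_{l=1}^b\big(\nabla g_{i_l}(\W)-\nabla g_{i_l}(\tilde\X)\big).
\]
\item At its end, independently with probability $1/b$, it replaces the snapshot by the value that $\X$ had at the start of the block.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:fs}]
Condition on the state at the start of a block. A convex $\beta_G$-smooth function $g$ satisfies \cite[Theorem 2.1.5]{Nesterov}
\[
\|\nabla g(\tilde\X)-\nabla g(\W)\|^2\le2\beta_G\big(g(\tilde\X)-g(\W)-\ip{\nabla g(\W)}{\tilde\X-\W}\big).
\]
The estimator is unbiased, so this inequality and \eqref{eq:facts} give
\[
\E\chi\le\frac{2\beta_Gm^2}{\lambda b}\big(G(\tilde\X)-G_\W(\tilde\X)\big)\le\frac Pb\big(\Delta(\tilde\X)-\Delta_\W(\tilde\X)\big).
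\]
Since $\Delta_\W$ is convex and at most $\Delta$,
\[
w\Delta_\W(\X_0)\le\Big(w-\frac Pb\Big)\Delta(\X)+\frac Pb\Delta_\W(\tilde\X).
\]
The new snapshot $\tilde\X^+$ satisfies $\E[P\Delta(\tilde\X^+)]=P\Delta(\tilde\X)+\frac Pb(\Delta(\X)-\Delta(\tilde\X))$. The sum of these three relations is
\[
\E\big[w\Delta_\W(\X_0)+\chi+P\Delta(\tilde\X^+)\big]\le w\Delta(\X)+P\Delta(\tilde\X).
\]
By Lemma~\ref{lem:block}, the potential $\Phi+P\Delta(\tilde\X)$ therefore satisfies \eqref{eq:blockrec} with $\sigma=0$. At the start of an epoch it is at most $6P\Delta(\X^{(s-1)})=\frac T4\Delta(\X^{(s-1)})$. So \eqref{eq:epoch} holds with $\sigma=0$, and the proof of Theorem~\ref{thm:detail} applies unchanged. An epoch uses $n+J(2b+n/b)=O(n+\sqrt{n\kappa_G})$ gradients of the $g_i$ in expectation, and there are $O(L)$ epochs.
\end{proof}

\section{Applications to Nonsmooth Problems}\label{sec:nonsmooth}

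\subsection{Smoothing}

Now let $R$ in \eqref{eq:model} be convex and nonsmooth, and assume that it is smoothable in the sense of \cite{BT}. That is, for some $K,\vartheta\ge0$ and $\gamma>0$, and for every $\mu>0$, we have a convex $(K+\vartheta/\mu)$-smooth function $R_\mu$ with $R-\gamma\mu\le R_\mu\le R$. As noted in \cite{GK}, the minimizer of the smoothed problem may have high rank, so the rank bound must refer to the original problem. The tolerance $\delta$ in \eqref{eq:growth} allows this.

\begin{corollary}\label{cor:nonsmooth}
Let $G$ and $h$ be as in Assumption~\ref{ass}, let $R$ be smoothable, and suppose that $f(\X)-f(\X^*)\ge\frac\alpha2\|\X-\X^*\|^2$ for all $\X$. Then expected error $\eps$ for the nonsmooth objective is attained within the bounds of Theorem~\ref{thm:main} (or of Theorem~\ref{thm:fs}, for finite sums), with
\[
\kappa=\max\Big\{1,\ \frac{\beta_G+K}{\alpha}+\frac{16\gamma\vartheta}{\alpha\eps}\Big\}.
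\]
The rank bound and the weak proximal oracle refer to the nonsmooth minimizer $\X^*$.
\end{corollary}

\begin{proof}
Let $\mu=\eps/(16\gamma)$ and $f_\mu=G+R_\mu+h$. Then
\[
f_\mu(\X)-f_\mu(\X^*)+\gamma\mu\ge f(\X)-f(\X^*)\ge\frac\alpha2\|\X-\X^*\|^2 .
\]
So $f_\mu$ satisfies \eqref{eq:growth} with the same $\X^*$ and $\delta=\eps/16$, and its function $\Delta$ dominates $f-f(\X^*)$. Also $f_\mu(\X^{(0)})-f_\mu(\X^*)\le C_0+\gamma\mu\le2C_0$. Apply the theorems to $f_\mu$.
\end{proof}

Fix all parameters other than $\eps$. The number of rank-$r$ SVDs is then $O(1/\eps)$, compared with $O(\eps^{-1}\log(1/\eps))$ in \cite{GK}. With SVDs of rank $r/\sqrt\eps$ it falls to $O(\eps^{-1/2}\log(1/\eps))$. After smoothing, the second term of the sample bound in \eqref{eq:GK} has order $\eps^{-1}\log(1/\eps)$ and eventually dominates the first, whereas our sample bound does not change. For nonsmooth objectives with no known smoothing, which we do not treat, see the method of \cite{GarberWPO} with $\tilde O(1/(\alpha\eps))$ weak proximal calls.

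\subsection{Example: low-rank and sparse recovery from linear measurements}

The following problem over $\reals^{d_1\times d_2}$ is the finite-sum form of an example in \cite{GK}:
\[
\min_{\|\X\|_*\le\varrho}\ \frac1{2n}\sum_{i=1}^n\big(\ip{\A_i}{\X}-y_i\big)^2+\lambda_1\|\X\|_1+\lambda_2\|\X\|_F^2 .
\]
Here $\alpha=K=2\lambda_2$ and $\beta_G=\max_i\|\A_i\|_F^2$. Huber smoothing of the $\ell_1$ term has $\vartheta=\lambda_1$ and $\gamma=\lambda_1d_1d_2/2$, so $\kappa=O(\kappa_G+\lambda_1^2d_1d_2/(\lambda_2\eps))$. Corollary~\ref{cor:nonsmooth} uses $O(\kappa+\sqrt\kappa L)$ rank-$r$ SVDs and $O((n+\sqrt{n\kappa_G})L)$ accesses to the measurements, in expectation. The latter is logarithmic in $1/\eps$, while the bound $O((n+\kappa_G^2\kappa)L)$ of \cite{GK} is polynomial in $1/\eps$.

\section{Lower Bounds}\label{sec:lower}

In this section $f=\phi+h$, where $\phi$ is a $1$-strongly convex and $\kappa$-smooth quadratic and $h$ is a multiple of the nuclear norm. Symbols introduced in the proofs are local to them.

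\begin{definition}
A \emph{linear-span method} maintains a linear space of known matrices, initially $\{\mathbf 0\}$, and finally outputs a known matrix. It may enlarge the space in two ways.
\begin{itemize}
\item It may add $\nabla\phi(\X)$ for a known $\X$, at no cost.
\item It may request an SVD of a known matrix, of a rank $k$ of its choice. The oracle returns $k$ leading singular triples, omits those with singular value zero, and resolves ties as it wishes. The method then adds all products $uv^\top$, where $u$ is any left and $v$ any right singular vector returned so far.
\end{itemize}
\end{definition}

There is no restriction on how the method selects known matrices. For such $h$, Algorithm~\ref{alg:trunc} fits this model, because by Step 1 of Lemma~\ref{lem:trunc} it gives no weight to components with $a_i=0$.

As in \cite{GarberWPO}, the first construction makes the oracle return decoys in place of the solution. Here the regularizer is fixed, so it is the objective that must hide the solution, against unlimited gradient queries.

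\begin{lemma}[total rank]\label{lem:lowA}
Let $\kappa\ge600$ and $r\ge1$. There are an instance with $\rank(\X^*)=r$ and a way of resolving ties with the following property. If the ranks requested by a linear-span method sum to at most $r\kappa/256$, then its output satisfies $f(\X)-f(\X^*)>\frac14(f(\mathbf 0)-f(\X^*))$.
\end{lemma}

\begin{proof}
\emph{A quadratic form.} Let $n=\lfloor r(\kappa-17)/128\rfloor$, so that $n-r\ge r\kappa/256$. Call the first $n$ coordinates of $\reals^{n+r}$ \emph{decoys} and the last $r$ \emph{targets}. Let $z$ and $s$ be the indicator vectors of the decoys and of the targets, put $u=s+2z$, and define
\[
\B=\frac1r\big(4uu^\top-2ss^\top+16n\diag(z)\big).
\]
For every $y$ we have $\ip{s}{y}^2\le2\ip{u}{y}^2+8\ip{z}{y}^2\le2\ip{u}{y}^2+8n\sum_{i\le n}y_i^2$. Hence $\B\succeq0$. Moreover
\[
\|\B\|_2\le4+32n/r\le(\kappa-1)/4,\qquad \B s=4u-2s .
\]
Take the Cholesky factorization $\B=(\kappa-1)\sum_{i=1}^{n+r}a_ia_i^\top$, where the vector $a_i$ vanishes on the coordinates below $i$, and $a_i=0$ if the $i$th pivot is zero. For $i\le n$, the $i$th column of $\B$ agrees with $8u/r$ on the coordinates above $i$. Each $a_i$ is a linear combination of that column and $a_1,\dots,a_{i-1}$. By induction,
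\begin{equation}\label{eq:prop}
a_i\text{ agrees with a multiple of }u\text{ on the coordinates above }i\qquad(i\le n).
\end{equation}
Put $a_0=u/(2\|u\|)$, which also satisfies \eqref{eq:prop}. Then $\sum_{i\ge0}a_ia_i^\top\preceq\frac12\I$, so the Gram matrix of $a_0,\dots,a_{n+r}$ is also at most $\frac12\I$. Choose vectors $c_0,\dots,c_{n+r}$ whose Gram matrix is $\frac12\I$ minus that of the $a_i$.

\emph{The instance.} Let $e_0,\dots,e_{n+r}$ be the standard basis of $\reals^{n+r+1}$. For integers $p\ge n$ and $p'>(n+r+1)p$, define diagonal matrices with three parts:
\[
\Q_i=\diag\Big(a_i,\ \frac{e_i\otimes\mathbf 1_p}{\sqrt{2p}},\ \frac{c_i\otimes\mathbf 1_{p'}}{\sqrt{p'}}\Big),\qquad i=0,\dots,n+r .
\]
They are orthonormal. The second part consists of groups $0,\dots,n+r$ of $p$ coordinates each, and $\Q_i$ uses only group $i$. Let $h=\|\cdot\|_*$ and
\[
\phi(\X)=\frac12\|\X\|^2+\frac{\kappa-1}{2}\sum_{i\ge1}\ip{\Q_i}{\X}^2-8\|u\|\ip{\Q_0}{\X},\qquad \X^*=\diag(s,0,0).
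\]
The matrix $\nabla\phi(\X^*)$ is diagonal, and its first part is $s+\B s-4u=-s$. The coefficients of $\nabla\phi(\X^*)-\X^*$ in the $\Q_i$ do not depend on $p$ or $p'$. So for large $p$ the entries of the other two parts lie in $[-1,1]$. Then $-\nabla\phi(\X^*)\in\partial h(\X^*)$, and $\X^*$ is the minimizer. Its value is $f(\X^*)=\frac r2+r-4r+r=-\frac{3r}2$, while $f(\mathbf 0)=0$.

\emph{An invariant.} Suppose the ranks requested so far sum to $j\le n$. We claim that the oracle can maintain an index $i$ and a set $I$ of at most $j$ coordinates such that:
\begin{itemize}
\item $I$ consists of the first $i$ decoys and some coordinates from groups $0,\dots,i$ of the second part;
\item all returned singular vectors are supported on $I$;
\item all known matrices lie in $\mathcal L=\{\text{matrices supported on }I\times I\}+\spn(\Q_0,\dots,\Q_i)$.
\end{itemize}
Initially this holds with $i=0$ and $I=\emptyset$. For $l>i$ the matrix $\Q_l$ is orthogonal to $\mathcal L$, so $\nabla\phi$ maps $\mathcal L$ into itself.

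Consider a rank-$k$ request with $j+k\le n$, for a matrix $\X'+\sum_{l\le i}y_l\Q_l$ with $\X'$ supported on $I\times I$. This matrix is the direct sum of an $I\times I$ block and a diagonal matrix, and the oracle uses an SVD that respects this splitting. By \eqref{eq:prop}, the $n-i\ge k$ decoy entries outside $I$ are equal, and each is twice the common value of the target entries. So no target is returned. If $y=0$, the third part vanishes. Otherwise its entries have modulus at most $\|y\|_2/\sqrt{2p'}<\|y\|_\infty/\sqrt{2p}$, and the latter modulus is attained by at least $p-j\ge k$ entries of the second part outside $I$. So no coordinate of the third part is returned. Groups above $i$ vanish and are not returned either. The oracle returns tied decoys in increasing order. Adding the new coordinates to $I$ and updating $i$ preserves the invariant.

\emph{The output.} If the total rank is at most $n-r$, at least $r$ decoys remain outside $I$. For some $t\in\reals$, the output $\X$ has diagonal entries $t$ at the targets and $2t$ at these decoys. By strong convexity,
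\[
f(\X)-f(\X^*)\ge\frac r2\big((1-t)^2+4t^2\big)\ge\frac{2r}{5}>\frac14\cdot\frac{3r}{2}.\qedhere
\]
\end{proof}

The second construction adapts the classical tridiagonal example \cite{Nesterov}, so that progress along the chain requires an SVD and cannot be made with gradients alone.

\begin{lemma}[number of SVDs]\label{lem:lowB}
Let $\kappa\ge9$ and let $M\ge0$ be an integer. There is an instance with $\rank(\X^*)=1$ on which every linear-span method that requests at most $M$ SVDs, of any ranks, outputs a point with
\[
f(\X)-f(\X^*)\ge\frac16\,e^{-6(M+2)/\sqrt\kappa}\,\big(f(\mathbf 0)-f(\X^*)\big).
\]
\end{lemma}

\begin{proof}
Let $n=2(M+2)$. In $\reals^{(1+np)\times(n+np)}$, consider the block-diagonal pattern with one $1\times n$ block followed by $n$ blocks of size $p\times p$. Let $\bE_j$ have a single nonzero entry, equal to one, at position $j$ of the first block. Let $\M_j$ equal $\I_p/\sqrt p$ on the $j$th square block and zero elsewhere. The matrices
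\[
\Q_j=\tfrac12(\bE_j-\bE_{j+1}+\M_j+\M_{j+1}),\qquad 1\le j<n,
\]
are orthonormal. Let $\B$ be the Laplacian of the path on $n$ vertices, and let $x$ solve $(2\I+\frac{\kappa-1}4\B)x=(1,0,\dots,0)^\top$. Substitution shows that $x_j$ is a fixed positive multiple of $\cosh(\omega(n+\frac12-j))$, where $\omega>0$ and $\cosh\omega=1+4/(\kappa-1)$. Thus
\[
e^{-\omega}x_j\le x_{j+1}\le x_j,\qquad \omega^2\le\frac{8}{\kappa-1}\le\frac9\kappa .
\]
Define
\[
\phi(\X)=\frac12\|\X\|^2+\frac{\kappa-1}2\sum_{j<n}\ip{\Q_j}{\X}^2-\ip{\bE_1}{\X},\qquad h=\|x\|\,\|\cdot\|_*,\qquad \X^*=\sum_jx_j\bE_j .
\]
The matrix $\nabla\phi(\X^*)$ is block diagonal with first block $-x^\top$. For large $p$ its other blocks have spectral norm at most $\|x\|$. Hence $\X^*$ is the minimizer. The equation for $x$ and the bound $0\le x_j-x_{j+1}\le\omega x_j$ give
\[
f(\mathbf 0)-f(\X^*)=\frac12\|x\|^2+\frac{\kappa-1}{8}\sum_{j<n}(x_j-x_{j+1})^2\le\frac32\|x\|^2 .
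\]

Let $\mathcal M_j$ be the space of matrices whose nonzero rows and nonzero columns are among those used by $\bE_1,\dots,\bE_j,\M_1,\dots,\M_j$. Put $\mathcal L_j=\mathcal M_j+\spn(\Q_j)\subseteq\mathcal M_{j+1}$. This space contains $\bE_1$ and every $\Q_l$ with $l\le j$, and it is orthogonal to every $\Q_l$ with $l>j$. So $\nabla\phi$ maps $\mathcal L_j$ into itself. The singular vectors returned for a matrix in $\mathcal L_j$ lie in its column and row spaces, so their products, with each other and with earlier ones, lie in $\mathcal M_{j+1}$. By induction the output $\X$ lies in $\mathcal L_{M+1}\subseteq\mathcal M_{n/2}$. Therefore
\[
f(\X)-f(\X^*)\ge\frac12\sum_{j>n/2}x_j^2\ge\frac12e^{-\omega n}\sum_{j\le n/2}x_j^2\ge\frac14e^{-\omega n}\|x\|^2 .
\]
Since $\omega n\le6(M+2)/\sqrt\kappa$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $f(\X)$ by $c^2f(\X/c)$ scales either instance so that $f(\mathbf 0)-f(\X^*)=C_0$, without changing $\kappa$. Suppose that $M$ rank-$k$ SVDs suffice on every instance. Lemma~\ref{lem:lowA} gives $M>r\kappa/(256k)$. Lemma~\ref{lem:lowB} gives $M\ge\frac{\sqrt\kappa}{6}\ln\frac{C_0}{6\eps}-2$, which is $\Omega(\sqrt\kappa L)$ for $\kappa\ge600$ and $\eps\le C_0/36$. Averaging the two bounds proves the theorem.
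\end{proof}

\end{document}
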